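# Equivalent Lipschitz surrogates for atomic rank force a spectral decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines for which sets of atoms the mechanism of Liu, Bi and Pan produces equivalent Lipschitz surrogates of the atomic rank. We consider real algebraic atomic sets and a class of potentials that includes those of the capped-$\ell_1$, SCAD and MCP functions. For an atomic norm, the surrogates are equivalent if and only if the norm is decomposable and its atoms have unit length. For a pointed cone, they are equivalent if and only if the atoms are the primitive idempotents of a Euclidean Jordan algebra with its trace inner product. In both cases, the whole structure follows once the equilibrium formula counts one and two atoms correctly. In particular, the complementarity formulation of rank characterizes symmetric cones among cones with algebraic atoms. As an application, we show that the mechanism fails, in every inner product, for overlapping groups, sparse rank-one matrices, tensors, and the Toeplitz and separable cones.

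## 1 Introduction

The zero-norm, the group zero-norm and the matrix rank all count the atoms needed to represent a point. The same count, with other atoms, measures the complexity of tensors, moment sequences and simultaneously structured matrices. Its standard convex relaxation is the atomic norm [9], which is defined for every atomic set.

For the first three counts, Liu, Bi and Pan [18], building on [4], obtained surrogates that preserve the global optimal solution set. They start from the characterization
$$
\operatorname{rank}(X)=\min\Big\{\textstyle\sum_i\phi(\sigma_i(W)):\ \langle W,X\rangle=\|X\|_*,\ \sigma_1(W)\le1\Big\},
$$
penalize the equilibrium constraint, and eliminate $W$. Later work treats more constraint sets [19] and related or factorized relaxations [17, 24]. These results concern entries, groups of entries, or singular values.

For $\phi(t)=(1-\beta)t+\beta t^2$ with $\beta\in[0,1]$, the construction gives the capped-$\ell_1$, SCAD and MCP functions. The objective above is then $(1-\beta)\|W\|_*+\beta\|W\|_F^2$, so singular values disappear and every step makes sense for an arbitrary atomic norm. This raises a question: **for which atoms does the mechanism still produce an equivalent surrogate of the rank?** Our main contribution is a complete answer for algebraic atomic sets, which include finite sets, finite unions of spheres, and orbits of compact linear groups.

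Specifically, we show by a topological argument that counting one and two atoms correctly places any two atoms of a common face on a round sphere of atoms (Theorem 2.1). These spheres make the cone over each exposed face self-dual and homogeneous, which settles the conic case (Theorem 3.1). For norms, an analysis of the proximal path and a second topological argument give decomposability (Theorem 4.1). No symmetry group or spectral theorem is assumed.

The closest earlier result is due to Eghbali and Fazel [13], who proved that the decomposability of Candès and Recht [8] is equivalent to an orthogonal representation by atoms. Decomposability prescribes the entire subdifferential at every point, whereas our hypothesis prescribes one number at points of rank at most two. Abstract spectral frameworks [6] take a decomposition as an axiom, as do the characterizations of Jordan state spaces in [2, 3]. MCP-type penalties for general convex functions appear in [1, 21], where the main concern is overall convexity. To our knowledge, the converse proved here has not been considered.

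We borrow three ideas. The role of ball-shaped faces generated by two atoms comes from Alfsen and Shultz [2]. Proximal paths and gradient flows were related to generalized spectral decompositions in [7, 10]. Our sufficiency proof is the truncation argument of [18].

**Notations.** Let $\mathbb E$ be a Euclidean space with norm $\|\cdot\|$. An *atomic set* is a compact spanning set $\mathcal A\subset\mathbb E\setminus\{0\}$ whose points are all extreme in $\operatorname{conv}\mathcal A$. We consider two cases:

- the *norm case*, where $\mathcal A=-\mathcal A$;
- the *conic case*, where some $u$ satisfies $\langle u,a\rangle=1$ for all $a\in\mathcal A$.

The set $\mathcal A$ is *algebraic* if it is the zero set of finitely many real polynomials. Let $K$ be the convex cone generated by $\mathcal A$. Among all representations $x=\sum_{i=1}^kc_ia_i$ with $c_i>0$ and $a_i\in\mathcal A$, the least $k$ is $\operatorname{rank}(x)$ and the least $\sum_i c_i$ is $\|x\|_{\mathcal A}$. Define
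$$
h(w):=\max_{a\in\mathcal A}\langle w,a\rangle,\qquad \mathfrak B:=\{w\in K:h(w)\le1\},\qquad \Gamma(x):=\{w\in\mathfrak B:\langle w,x\rangle=\|x\|_{\mathcal A}\}.
$$
In the norm case, $h$ is the dual norm and $\Gamma$ is the subdifferential of $\|\cdot\|_{\mathcal A}$.

For $w\in\mathbb E$ with $h(w)\le1$, write $F_w:=\{a\in\mathcal A:\langle w,a\rangle=1\}$. For $x\in K$ one has $\langle w,x\rangle\le\|x\|_{\mathcal A}$, with equality exactly when $x\in\operatorname{cone}F_w$. In particular $\|w\|^2\le\|w\|_{\mathcal A}$ on $\mathfrak B$, so $\mathfrak B$ is compact. Two distinct atoms are *adjacent* if they lie in a common $F_w$. Their sum then has rank two, since atoms are extreme points.

Let $\mathcal P$ be the family of continuous convex functions $\Psi:K\to\mathbb R$ such that
$$
\Psi(w)\ge\|w\|^2\ \text{ if } w\in\mathfrak B,\qquad \Psi(w)\le\|w\|_{\mathcal A}\ \text{ if }\|w\|^2\le\|w\|_{\mathcal A}. \tag{1}
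$$
Note that $\Psi(0)=0$. The family contains $(1-\beta)\|\cdot\|_{\mathcal A}+\beta\|\cdot\|^2$ for every $\beta\in[0,1]$. Appendix A states the main results quoted from the literature. Appendix B shows that neither algebraicity nor the restriction (1) can simply be dropped.

## 2 The two-atom condition

For $\Psi\in\mathcal P$, $\varrho>0$ and $x\in K$, define
$$
R(x):=\inf_{w\in\Gamma(x)}\Psi(w),\qquad 
\Theta_\varrho(x):=\min_{w\in\mathfrak B}\big\{\Psi(w)+\varrho\big(\|x\|_{\mathcal A}-\langle w,x\rangle\big)\big\}.
$$
The function $\Theta_\varrho$ is the surrogate produced by the mechanism. It is Lipschitz, is a difference of convex functions, and vanishes at $0$. By compactness of $\mathfrak B$, it increases pointwise to $R$ as $\varrho\to\infty$. We compare the problems
$$
\text{(P)}\quad\min_{x\in K}\{f(x)+\operatorname{rank}(x)\},\qquad\qquad (\mathrm P_\varrho)\quad\min_{x\in K}\{f(x)+\Theta_\varrho(x)\}.
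$$

**Definition 2.1.** The potential $\Psi$ *generates equivalent surrogates* if, whenever $f$ is convex and Lipschitz and (P) has a solution, (P) and $(\mathrm P_\varrho)$ have the same global optimal solution set for all large $\varrho$. It satisfies the *two-atom condition* if
$$
R(a)=1\ \text{ for all atoms }a,\qquad R(a+b)=2\ \text{ for all adjacent }a,b .
$$

**Lemma 2.1.** *If $\Psi$ generates equivalent surrogates, then it satisfies the two-atom condition.*

**Proof:** Let $x$ be an atom or a sum of two adjacent atoms, and let $k\in\{1,2\}$ be its rank. For $M>0$, take
$$
f(y):=k\|y-x\|/\|x\|+M\operatorname{dist}(y,[0,x]).
$$
The objective of (P) equals $k$ at $0$ and at $x$, and is at least $k$ at all points of rank at least $k$. If $k=2$, the rank-one points within distance $\|x\|/2$ of $x$ form a compact set disjoint from $[0,x]$. Hence $f\ge1$ at every rank-one point when $M$ is large.

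Thus $0$ and $x$ both solve (P), and so both solve $(\mathrm P_\varrho)$ for large $\varrho$. This gives $\Theta_\varrho(x)=k$, and hence $R(x)=k$. $\square$

The next proposition will supply the converse in both cases.

**Proposition 2.1.** *Suppose that every $x\in K$ can be written as $\sum_{i=1}^k\sigma_ia_i$, where $k=\operatorname{rank}(x)$, $\sigma_i>0$, and the $a_i$ are orthonormal atoms with $\sum_i a_i\in\mathfrak B$. Then the following holds.*

**(E)** *For every $\Psi\in\mathcal P$, one has $R=\operatorname{rank}$. Moreover, for every $L$-Lipschitz $f$ and every $\varrho>2L$, the problems (P) and $(\mathrm P_\varrho)$ have the same optimal value and the same global optimal solution set.*

**Proof:** The vector $e=\sum_i a_i$ belongs to $\Gamma(x)$ and has $\|e\|_{\mathcal A}=\|e\|^2=k$. Hence $\Theta_\varrho(x)\le R(x)\le k$.

For $w\in\mathfrak B$, put $t_i=\langle w,a_i\rangle\le1$. By (1) and Bessel's inequality,
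$$
\Psi(w)+\varrho(\|x\|_{\mathcal A}-\langle w,x\rangle)\ge\sum_i\big[t_i^2+\varrho\sigma_i(1-t_i)\big]\ge\sum_i\min\{1,\varrho\sigma_i/2\}.
$$
Letting $\varrho\to\infty$ gives $R(x)=k$. If $x^\varrho$ is the sum of the terms $\sigma_ia_i$ with $\varrho\sigma_i\ge2$, the same bound gives
$$
f(x)+\Theta_\varrho(x)\ge f(x^\varrho)+\operatorname{rank}(x^\varrho)+(\varrho/2-L)\|x-x^\varrho\|.
$$
Together with $\Theta_\varrho\le\operatorname{rank}$, this shows that the optimal values agree and that solutions of (P) solve $(\mathrm P_\varrho)$. A solution $x$ of $(\mathrm P_\varrho)$ must equal $x^\varrho$, and therefore solves (P). $\square$

We now turn to necessity. Assume the two-atom condition. It immediately implies that
$$
w\in\mathfrak B,\ \ \Psi(w)<2\quad\Longrightarrow\quad F_w\text{ has at most one point}. \tag{2}
$$
It also implies that **all atoms have unit length**. Indeed, for each atom $a$ there is $w$ with $\langle w,a\rangle=1$ and $\|w\|^2\le\Psi(w)=1$, so $\|a\|\ge1$. If $a$ is a longest atom, then $a/\|a\|^2\in\Gamma(a)$, and (1) gives $1=R(a)\le\|a\|^{-2}$.

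The following theorem is the key step. A sphere of dimension zero is a pair of points.

**Theorem 2.1.** *Let $\mathcal A$ be algebraic, and let $\Psi\in\mathcal P$ satisfy the two-atom condition. For any adjacent $a,b$, there is $v\in\mathfrak B$ with $\|v\|^2=2$ such that $S(a,b):=F_v$ contains $a,b$ and is the whole sphere of center $v/2$ and radius $1/\sqrt2$ in its affine hull.*

**Proof:** Choose $v\in\Gamma(a+b)$ with $\Psi(v)=2$. Write
$$
F:=F_v,\qquad D:=\operatorname{conv}F,\qquad c:=v/\|v\|^2 .
$$
The point $c$ is the unique shortest vector in the hyperplane $\langle v,\cdot\rangle=1$. Since $F$ consists of at least two unit vectors, $c\notin F$. We first show that $F$ is a retract of $D\setminus\{c\}$.

Let $y\in D\setminus\{c\}$ and $y^*:=y/\|y\|^2$. Since $\|y\|_{\mathcal A}=\langle v,y\rangle=1$ and $\|y\|>\|c\|$,
$$
\|y^*\|_{\mathcal A}=\|y^*\|^2=\|y\|^{-2}<\|v\|^2\le\Psi(v)=2 .
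$$
Thus $\Psi(y^*)<2$ by (1). For $t\in(0,1)$, put $w:=(1-t)v+ty^*\in K$. Convexity gives $\Psi(w)<2$, and $h(w)\ge\langle w,y\rangle=1$. Therefore
$$
w/h(w)\in\mathfrak B,\qquad \Psi\big(w/h(w)\big)\le\Psi(w)/h(w)<2.
$$
By (2), $\langle w,\cdot\rangle$ has a unique maximizer $\pi_t(y)$ on $\mathcal A$. Uniqueness and compactness make $\pi_t$ continuous. If $y\in F$, then $y^*=y$ and $\pi_t(y)=y$.

Since $\langle w,\pi_t(y)\rangle\ge1$ and $\|y^*\|<\sqrt2$, we have
$$
\langle v,\pi_t(y)\rangle\ge(1-\sqrt2\,t)/(1-t).
$$
So, for small $t$, the whole image of $\pi_t$ lies in any prescribed neighborhood of $F$. The set $F$ is compact and algebraic, and is therefore a neighborhood retract by Lemma A.1(a). Composing that retraction with $\pi_t$ gives a retraction of $D\setminus\{c\}$ onto $F$.

By Lemma A.1(b), $F$ is not contractible. A retract of a contractible set is contractible, so
$$
\text{no star-shaped set }Z\text{ satisfies }F\subseteq Z\subseteq D\setminus\{c\}. \tag{3}
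$$
If $c\notin\operatorname{ri}D$, then $D\setminus\{c\}$ is star-shaped about any point of $\operatorname{ri}D$, contrary to (3). Hence $c\in\operatorname{ri}D$. It follows that $\|v\|_{\mathcal A}=\|v\|^2$, and (1) yields $\|v\|^2=\Psi(v)=2$.

Consequently $F$ lies on the sphere $S\subset\operatorname{aff}D$ of center $c=v/2$ and radius $1/\sqrt2$. Suppose there is $q\in S\setminus F$. Then $D\setminus[c,q]$ contains $F$ and is star-shaped about $c-\varepsilon(q-c)$ for small $\varepsilon>0$. This again contradicts (3), so $F=S$. $\square$

**Remark 2.1.** We shall use two consequences.

(a) Adjacent atoms satisfy $\langle a,b\rangle\ge0$. Equality holds exactly when they are antipodal on $S(a,b)$, and then $a+b=v\in\mathfrak B$.

(b) The point $(a+b)/2$ lies in the relative interior of $\operatorname{conv}S(a,b)$. So an affine function that is nonnegative on $S(a,b)$ and vanishes at $a,b$ vanishes on all of $S(a,b)$. In particular, $a,b\in F_w$ implies $S(a,b)\subseteq F_w$.

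## 3 Equivalent L-surrogates in the conic case

Recall that a closed convex cone is *symmetric* if it is self-dual and its linear automorphisms act transitively on its interior. The following lemma applies in both the norm case and the conic case.

**Lemma 3.1.** *Under the assumptions of Theorem 2.1, let $F=F_w$ be nonempty.*

(a) *Every $x\in\operatorname{span}F$ is a linear combination of some maximal orthonormal family in $F$. The coefficients are nonnegative if $x\in\operatorname{cone}F$.*

(b) *The sum of every maximal orthonormal family in $F$ is the orthogonal projection of $w$ onto $\operatorname{span}F$.*

(c) *The cone $C=\operatorname{cone}F$ is symmetric in $\operatorname{span}F$.*

**Proof:** Call a compact set $G\subseteq F$ *saturated* if it contains $S(a,b)$ for all distinct $a,b\in G$. By Remark 2.1, $F$ is saturated. If $G$ is saturated and $a\in G$, then $G^a:=G\cap a^\perp$ is saturated too, because $\langle a,\cdot\rangle\ge0$ on $G$.

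Let $T_a$ be the span of the tangent vectors at $a$ to circles contained in $G$. A linear function that attains its maximum or minimum over $G$ at $a$ vanishes on $T_a$. In particular, $T_a$ is orthogonal to $a$ and to $G^a$.

Take $b\in G\setminus(\{a\}\cup G^a)$, and let $a'\in G^a$ be the antipode of $a$ on $S(a,b)$. The great circle through $a,b,a'$ lies in $G$ and has the form
$$
\gamma(p,q)=p^2a+\sqrt2\,pq\,z+q^2a',\qquad p^2+q^2=1, \tag{4}
$$
for a unit vector $z\in T_a$. Hence we have the orthogonal decomposition
$$
\operatorname{span}G=\mathbb Ra\oplus T_a\oplus\operatorname{span}G^a. \tag{5}
$$

We prove (a) and (b) for all saturated $G$ by induction on the dimension of the span, the empty set being trivial. Given $x\in\operatorname{span}G$, choose $a$ maximizing $\langle x,\cdot\rangle$ on $G$. Then $x\perp T_a$, so $x-\langle x,a\rangle a\in\operatorname{span}G^a$. Induction gives $x=\sum_i\lambda_ia_i$ with $\lambda_i=\langle x,a_i\rangle$. These numbers are nonnegative for $x\in\operatorname{cone}G$ by Remark 2.1(a).

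For (b), let $a$ be a member of the family. As $\langle w,\cdot\rangle=1$ on $G$, we have $w\perp T_a$. So the projection of $w$ onto $\operatorname{span}G$ is $a$ plus its projection onto $\operatorname{span}G^a$, and induction applies.

For (c), Remark 2.1(a) gives $C\subseteq C^*$. If $x\in C^*$, its coefficients $\langle x,a_i\rangle$ in (a) are nonnegative, so $x\in C$. Thus $C$ is self-dual.

For $a\in F$ and $s>0$, let $g_{a,s}$ multiply the three summands of (5), with $G=F$, by $s^2$, $s$ and $1$. It fixes $F^a$, rescales $a$, and sends $\gamma(p,q)$ to $\gamma(sp,q)$, a positive multiple of a point of the circle (4). Its inverse is $g_{a,1/s}$, so it is an automorphism of $C$. An interior point $x=\sum_i\lambda_ia_i$ has all $\lambda_i>0$, and the product of the maps $g_{a_i,\sqrt{\lambda_i}}$ sends $\sum_i a_i$ to $x$. By (b), $\sum_i a_i$ does not depend on $x$. Hence the action is transitive. $\square$

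**Theorem 3.1.** *Let $\mathcal A$ be algebraic. In the conic case, the following statements are equivalent.*

(a) *Some $\Psi\in\mathcal P$ generates equivalent surrogates.*

(b) *Some $\Psi\in\mathcal P$ satisfies the two-atom condition.*

(c) *$\mathbb E$ carries a Euclidean Jordan product for which $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and $\mathcal A$ is the set of primitive idempotents.*

(d) *Property (E) holds.*

**Proof:** Clearly (d) implies (a), and (a) implies (b) by Lemma 2.1.

Assume (b). Since $\mathcal A=F_u$, the cone $K$ is symmetric by Lemma 3.1. By Lemma A.2, it is the cone of squares of a Euclidean Jordan algebra whose simple ideals are orthogonal, and on each ideal the inner product is a multiple of the trace form. Rescale the product on each ideal so that its primitive idempotents have length one. The inner product is then the trace form. Both $\mathcal A$ and the set of primitive idempotents consist of the unit vectors on the extreme rays of $K$. This proves (c).

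Assume (c). Then $u$ is the identity, and every idempotent belongs to $\mathfrak B$. The spectral theorem and the last statement of Lemma A.2 verify the hypothesis of Proposition 2.1, which gives (d). $\square$

Taking $\Psi=\|\cdot\|_{\mathcal A}=\langle u,\cdot\rangle$ gives a converse to the complementarity formulation of positive semidefinite rank (see, e.g., [22]).

**Corollary 3.1.** *Let $K$ be a closed pointed convex cone with nonempty interior, and let $u\in\operatorname{int}K^*$. Suppose the extreme points of $\{x\in K:\langle u,x\rangle=1\}$ form an algebraic set. Then*
$$
\operatorname{rank}(x)=\min\{\langle u,w\rangle:\ w\in K,\ u-w\in K^*,\ \langle u-w,x\rangle=0\}
$$
*holds for all $x$ of rank at most two if and only if $K$ is the cone of squares of a Euclidean Jordan algebra with identity $u$ and the trace inner product. In that case it holds for all $x\in K$.*

## 4 Equivalent L-surrogates in the norm case

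Following [8, 13], the norm $\|\cdot\|_{\mathcal A}$ is *decomposable* if for every $x$ there are a subspace $T$ and a vector $e\in T$ such that
$$
\Gamma(x)=e+(T^\perp\cap\mathfrak B).
$$
Lemma 3.1 describes each face separately. The next two lemmas show how the faces fit together. In both, $\mathcal A=-\mathcal A$ is algebraic and some $\Psi\in\mathcal P$ satisfies the two-atom condition.

**Lemma 4.1.** *If $b_1,\dots,b_l$ are orthonormal atoms in a common $F_w$, then $\sum_j b_j\in\mathfrak B$.*

**Proof:** Put $x=\sum_j b_j$, so that $\|x\|_{\mathcal A}=\|x\|^2=l$. For $t>0$, let $p(t)$ minimize $t\|p\|_{\mathcal A}+\frac12\|p-x\|^2$. Then
$$
x=p(t)+tv(t)\quad\text{with}\quad v(t)\in\Gamma(p(t)),
$$
and $p(t)\to x$ as $t\downarrow0$. By Lemma 3.1(a),
$$
p(t)=\sum_{i=1}^k\sigma_i(t)a_i(t),
$$
with $\sigma_i(t)>0$ and orthonormal $a_i(t)\in F_{v(t)}$. All these conditions are semialgebraic. By Lemma A.1(d), we may take $k$ constant and the $a_i$ continuously differentiable on some interval $(0,t_0)$.

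Each of the vectors $v(t)$, $a_i(t)$ and $a_i(t)+a_j(t)$ with $j\ne i$ lies in $\mathfrak B$, the last by Remark 2.1(a). Each defines a linear function maximized over $\mathcal A$ at $a_i(t)$, and so is orthogonal to $\dot a_i(t)$. Therefore $\langle x,\dot a_i(t)\rangle=0$, and
$$
c_i:=\langle x,a_i(t)\rangle=\sigma_i(t)+t>0
$$
is constant. Hence $\|p(t)\|_{\mathcal A}=\sum_i c_i-kt$, and letting $t\downarrow0$ shows that $\sum_i c_i=l$.

Now fix $t\in(0,t_0)$. We have
$$
t\|v\|^2=\langle v,x\rangle-\langle v,p\rangle\le l-(l-kt)=kt .
$$
Since $\langle v,a_i\rangle=1$ for all $i$, Bessel's inequality forces $v=\sum_i a_i$. Thus $x=\sum_i c_ia_i$ and $\langle v,x\rangle=l$, so every $b_j$ lies in $F_v$.

Extend the $b_j$ to a maximal orthonormal family in $F_v$. Lemma 3.1(b) and Remark 2.1(a) give $c_i=\langle x,a_i\rangle\le\langle v,a_i\rangle=1$. As $\sum_i c_i^2=l=\sum_i c_i$, every $c_i$ equals one. Hence $x=v\in\mathfrak B$. $\square$

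Call an orthonormal family in some $F_w$ a *frame*. By Lemma 3.1(a), every nonzero vector is a positive combination of a frame. By Lemma 4.1, the sum of every subfamily of a frame lies in $\mathfrak B$. Convexity then gives, for every frame,
$$
h\Big(\sum_i t_ia_i\Big)=\max_i t_i\qquad(t_i\ge0). \tag{6}
$$
For an atom $a$, let $E_a\subseteq a^\perp$ be the convex cone generated by $\Gamma(a)-a$.

**Lemma 4.2.** *The cone $E_a$ is a linear subspace, and*
$$
h(a+z)=\max\{1,h(z)\}\qquad\text{for all }z\in E_a. \tag{7}
$$

**Proof:** Let $0\ne z\in E_a$. For small $\varepsilon>0$, the point $x=a+\varepsilon z$ lies in $\Gamma(a)$. It also has $\Psi(x)<2$, since $\Psi(a)=1$. So $F_x=\{a\}$ by (2).

Write $x$ as a positive combination of a frame. By (6), its largest coefficient is one, and the corresponding atom must be $a$. Thus $z$ is a positive combination of the other members of this frame, and (7) follows from (6).

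Suppose now that there is a unit vector $n\in E_a$ with $-n\notin E_a$. On a neighborhood of $\mathcal A$ we have $\Psi(x/h(x))<2$. There the maximizer $\pi(x)$ of $\langle x,\cdot\rangle$ over $\mathcal A$ is unique and depends continuously on $x$. For a small $t_0\in(0,1)$, define
$$
g_t(b):=\pi(b-tn),\qquad b\in\mathcal A,\quad 0\le t\le t_0 .
$$
The map $g_0$ is the identity. We claim that $g_t$ omits $a$ when $t>0$.

If $g_t(b)=a$, then $b-tn=\alpha a+z$ with $\alpha=h(b-tn)>0$ and $z\in E_a$. So $b=\alpha a+z'$, where $z'=z+tn\in E_a$ is nonzero by the choice of $n$. Since $h\le\|\cdot\|$, equation (7) gives $a+z'/\|z'\|\in\mathfrak B$. Pairing this vector with $b$ yields $\alpha+\|z'\|\le1$. This is incompatible with $\alpha^2+\|z'\|^2=1$, because both terms are positive. The claim follows.

The identity of the pair $(\mathcal A,\mathcal A\setminus\{a\})$ is therefore homotopic, through maps of pairs, to a map into $\mathcal A\setminus\{a\}$. All local homology groups of $\mathcal A$ at $a$ then vanish, contrary to Lemma A.1(c). $\square$

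**Theorem 4.1.** *Let $\mathcal A$ be algebraic. In the norm case, the following statements are equivalent.*

(a) *Some $\Psi\in\mathcal P$ generates equivalent surrogates.*

(b) *Some $\Psi\in\mathcal P$ satisfies the two-atom condition.*

(c) *The atoms have unit length and $\|\cdot\|_{\mathcal A}$ is decomposable.*

(d) *Property (E) holds.*

**Proof:** As before, (d) implies (a), and (a) implies (b).

Assume (b). We have already seen that the atoms have unit length. For $x=0$, take $T=\{0\}$. Otherwise write $x=\sum_i\sigma_ia_i$ with a frame and $\sigma_i>0$, so that $\Gamma(x)=\bigcap_i\Gamma(a_i)$. Put
$$
e:=\sum_i a_i,\qquad T:=\Big(\bigcap_i E_{a_i}\Big)^\perp .
$$
Then $e\in T$, and $a_j\in E_{a_i}$ for $j\ne i$. If $w\in\Gamma(x)$, Lemma 4.2 gives
$$
w-e=(w-a_i)-\sum_{j\ne i}a_j\in E_{a_i}
$$
for every $i$, so $w-e\in T^\perp$. For any $z\in T^\perp$, repeated use of (7) gives $h(e+z)=\max\{1,h(z)\}$. Hence $\Gamma(x)=e+(T^\perp\cap\mathfrak B)$, which proves (c).

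Assume (c). Lemma A.3 represents $x$ by $k(x)$ orthonormal atoms whose sum lies in $\mathfrak B$, so $\operatorname{rank}(x)\le k(x)$. The function $k$ is subadditive and equals one on nonzero multiples of atoms, which gives the reverse inequality. Proposition 2.1 now yields (d). $\square$

**Remark 4.1.** In Theorems 3.1 and 4.1, the implication from (c) to (d) does not use algebraicity. The threshold $2L$ cannot be lowered for $\Psi=\|\cdot\|^2$. Indeed, for an atom $a$ and $f(y)=\|Ly-a\|$, the origin solves (P) with value one. If $t=\varrho/(2L)<1$, then $w=ta$ gives $\Theta_\varrho(a/L)\le2t-t^2<1$, so the origin does not solve $(\mathrm P_\varrho)$.

## 5 Application to structured sparsity and tensor rank

One may try to rescue the mechanism by changing the inner product. For the following standard models, no choice works.

**Corollary 5.1.** *For each atomic set below, the two-atom condition fails for every inner product on its span and every $\Psi\in\mathcal P$. Hence no such $\Psi$ generates equivalent surrogates.*

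(a) *The unit vectors in subspaces $V_1,\dots,V_m$, none containing another, whose sum is not direct. This includes overcomplete dictionaries and overlapping groups.*

(b) *The matrices $\xi\eta^{\mathbb T}\in\mathbb R^{n_1\times n_2}$ with unit $\xi,\eta$, $\|\xi\|_0\le k$ and $\|\eta\|_0\le q$, where $1<k<n_1$ and $q\ge1$ (see [20]).*

(c) *The real unit rank-one tensors of order at least three, with all dimensions at least two.*

(d) *The trace-one, rank-one Hermitian Toeplitz matrices of size $n\ge3$, or the pure product states on $\mathbb C^m\otimes\mathbb C^n$ with $m,n\ge2$.*

**Proof:** All these sets are algebraic. Suppose that the two-atom condition holds in some inner product.

(a) The atoms are again the unit vectors of the $V_i$. Let $a\in V_i$ be an atom lying in no other $V_j$, and let $z\perp V_i$ be a unit vector. For small $\varepsilon$, a maximizer of $\langle a+\varepsilon z,\cdot\rangle$ is near $a$, hence lies in $V_i$ and equals $a$. Thus $z\in E_a$, and $a+z\in\mathfrak B$ by (7). By density this holds for all unit $a\in V_i$.

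Every atom $b$ therefore satisfies $\|P_{V_i}b\|+\|P_{V_i^\perp}b\|\le1$, so it lies in $V_i$ or in $V_i^\perp$. The subspaces are then pairwise orthogonal, a contradiction.

(b) As in the proof of Lemma 4.2, points near $\mathcal A$ have a unique nearest atom. The tangent cones of such a set are convex [15, Theorem 4.8]. At $e_1e_1^{\mathbb T}$, the directions $e_je_1^{\mathbb T}$ for $2\le j\le k+1$ are tangent. Their sum is not, since it would require $k+1$ nonzero entries in the first column.

(c) By Theorem 4.1, the rank equals $\sup_\varrho\Theta_\varrho$ and is lower semicontinuous. This is false for these tensor spaces [11].

(d) There are arbitrarily close distinct atoms $a=\xi\xi^*$ and $b=\eta\eta^*$ such that no other atom has its range in $\operatorname{span}\{\xi,\eta\}$. For Toeplitz atoms this follows from the Vandermonde determinant. For product states, perturb both factors.

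Since $(a+b)/2\in\operatorname{ri}\operatorname{conv}S(a,b)$, every point of $S(a,b)$ has its range in that span. Thus $S(a,b)=\{a,b\}$ and $\|a-b\|=\sqrt2$, which is impossible for close pairs. $\square$

## 6 Conclusion

For algebraic atomic sets and potentials in $\mathcal P$, the equilibrium mechanism produces equivalent Lipschitz surrogates exactly for decomposable norms and symmetric cones, with the normalizations above. If it works for one potential it works for all, and any failure is already visible at rank at most two. We do not classify semialgebraic atomic sets or potentials outside $\mathcal P$. Examples 2 and 3 show that the answer there is different.

## Appendix A

We state the main published results used above.

**Lemma A.1.** *Let $V$ be a nonempty compact real algebraic set.*

(a) *$V$ is triangulable, and hence is a retract of a neighborhood in the ambient space* [5, §9.2].

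(b) *If $d=\dim V$, then $H_d(V;\mathbb Z_2)\ne0$* [5, §§11.1, 11.3]. *As a zero-dimensional algebraic set is finite, $V$ is contractible only if it is a point.*

(c) *For every $a\in V$, the local Euler characteristic $\chi(V,V\setminus\{a\})$ is odd* ([23]; see [5, §11.2]).

(d) *A semialgebraic family of nonempty sets indexed by $t\in(0,\varepsilon)$ has a semialgebraic selection, which is $C^1$ on some interval $(0,t_0)$* [12, Chapters 6 and 7].

**Lemma A.2.** *A symmetric cone is the cone of squares of a Euclidean Jordan algebra for which the given inner product is associative. The simple ideals are orthogonal, and on each the inner product is a positive multiple of the trace form. The primitive idempotents generate the extreme rays* [14, Chapters III and IV]. *The least number of extreme rays needed to represent a point of the cone is its Jordan rank* ([16], applied to the smallest face containing the point).

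**Lemma A.3** ([13, Theorems 1 and 2]). *Suppose $\|\cdot\|_{\mathcal A}$ is decomposable and its atoms have unit length. Then each $x\ne0$ equals $\sum_{i=1}^k\sigma_ia_i$ with $\sigma_i>0$ and orthonormal atoms, where $\sum_i a_i\in\mathfrak B$ is the vector $e$ in the definition of decomposability. The function $k(x)=\|e\|^2$ is subadditive.*

## Appendix B

**Example 1.** Let $\Psi=(1-\beta)\|\cdot\|_{\mathcal A}+\beta\|\cdot\|^2$. For signed coordinate vectors or unit rank-one matrices, $\Theta_\varrho$ is the surrogate of [18] with $\phi(t)=(1-\beta)t+\beta t^2$. It is the capped-$\ell_1$ function for $\beta=0$, SCAD with parameter $a>1$ for $\beta=(a-1)/(a+1)$, and MCP for $\beta=1$.

**Example 2.** "Algebraic" cannot be replaced by "semialgebraic".

In the norm case, take the unit vectors in $\mathbb R^2_+\cup(-\mathbb R^2_+)$. A point $x$ of rank two has coordinates of opposite signs, and $\Gamma(x)$ is $\{(1,-1)\}$ or $\{(-1,1)\}$. Hence $R=\operatorname{rank}$ for every $\Psi\in\mathcal P$. But $\Gamma(e_1)=\{1\}\times[-1,0]$, so the norm is not decomposable.

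In the conic case, take $\mathcal A=\{\xi\xi^{\mathbb T}:\xi\in\mathbb R^2_+,\ \|\xi\|=1\}$. For $w\in K$, the Perron–Frobenius theorem gives $h(w)=\lambda_{\max}(w)$. So $\Gamma(x)=\{I\}$ at rank two, and again $R=\operatorname{rank}$. This cone has a half-disc as its base and is not symmetric.

**Example 3.** The upper bound in (1) cannot be omitted. Let $\mathcal A$ be the vertices of a regular hexagon inscribed in the unit circle. The vertices of $\mathfrak B$ have length $2/\sqrt3$. Choose $q$ with $(2/\sqrt3)^q=2$, and put $\Psi(w)=\max\{\|w\|^2,\|w\|^q\}$. Then $R=\operatorname{rank}$, although no potential in $\mathcal P$ has this property, by Corollary 5.1(a).
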